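# ON THE SPEED-UP OF PARALLEL LOCAL SEARCH OVER SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare Löwe's randomized parallel local search at inverse temperature $\beta$ with the Metropolis chain of simulated annealing at $2\beta$, for an arbitrary energy and an irreducible reversible proposal walk on a finite set. The relaxation time of the parallel search never exceeds that of the Metropolis chain by more than an additive constant. If the proposal has positive holding probabilities, the gain is at most quadratic, and we find its exact dependence on the smallest proposal and holding probabilities, up to a universal factor. We then show that a quadratic gain requires giving up the Gibbs measure. Apart from a factor depending only on the proposal, a local contraction that fixes the constants and is self-adjoint for that measure beats the Metropolis chain by at most a logarithm, even if its entries are negative or complex. This logarithm is attained.

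*Key words and phrases.* Parallel local search, Simulated Annealing, Spectral gap, Peskun ordering.

## 1. Introduction

Let $U$ be a real function on the vertices of a finite connected graph, and let $q$ be a reversible random walk along its edges. There are two basic ways to turn $q$ into a search for the minima of $U$. Simulated Annealing (SA) [K83] draws one neighbor and accepts or rejects it by the Metropolis rule. The randomized parallel local search of Löwe [L] evaluates $U$ on the whole neighborhood of the current vertex $x$ and selects $y$ with probability proportional to $q(x,y)e^{-\beta U(y)}$.

Each algorithm is well understood on a fixed landscape as $\beta\to\infty$. For SA we refer to Hajek [Ha88] and to Holley and Stroock [HS88]. Löwe bounds the spectral gap of the parallel search from below by $ce^{-\beta m}$ and derives a cooling schedule from the work of Deuschel and Mazza [DM94]. The constants $c$ and $m$ depend on the landscape. So these results do not answer the question one has when choosing between the algorithms: *how much can be gained, or lost, by looking at all neighbors at once?*

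Löwe's kernel has since reappeared in Monte Carlo theory as the square root case of Zanella's locally balanced proposals [Z20]. The comparison theorem in [Z20] concerns Metropolized versions of such kernels. It loses the ratio of the normalizing constants at adjacent vertices, which can grow exponentially in $\beta$. Zhou and Smith [ZS22] bound the gap of a time-changed process for unimodal and related targets. That process dominates the Metropolis chain, but its jump rates can be arbitrarily large, so its clock does not count steps. The closest result is due to Livingstone, Vasdekis and Zanella [LVZ25], who show that the time-changed process and the Metropolis chain have equivalent gaps if the balancing function is bounded. This excludes the square root.

We give an answer that holds at every temperature and does not involve $U$ or the size of the graph. Let $1/D$ be the smallest probability that $q$ gives to an edge, and let $h=\min_xq(x,x)$. Let $T_{\rm par}$ be the inverse spectral gap of the parallel search at $\beta$, and $T_{\rm SA}$ that of the Metropolis chain at the matching value $2\beta$. Then

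$$\frac h6\sqrt{\frac{T_{\rm SA}}{D}}\ \le\ T_{\rm par}\ \le\ \max(T_{\rm SA},1)+\frac13 .$$

The same holds for every higher eigenvalue, and the left inequality is sharp up to a universal factor.

The invariant measure of the parallel search is not the Gibbs measure of $U$. Our second result shows that the quadratic gain depends on this. A Markov chain on the graph that is reversible for the Gibbs measure gains at most a factor $D$, by the argument of Peskun [P73]. That argument needs nonnegative entries. We prove that a self-adjoint local contraction that fixes the constants and has gap $\gamma$ gains at most a factor of order $D\log(1/\gamma)$ for small $\gamma$, whatever the signs of its entries. The logarithm cannot be removed, even on graphs of degree three.

Such operators also arise from quantum Hamiltonians. Eldar and Harrow [EH17] and Crosson and Bowen [CB17] bound their gap by isoperimetric ratios, but passing from isoperimetry to the gap of a Markov chain costs a square. Bravyi, Gosset and Liu [BGL22] bound the Metropolis gap using a parameter built from ratios of amplitudes, which they control when there is no sign problem. In [BCGL23] a general rapid mixing result for the Metropolis chain is considered unlikely, and a different process is constructed. Our bound needs no such parameter, and its dependence on the gap is optimal among sparse Hamiltonians.

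Section 2 fixes the notation. Section 3 compares the two algorithms and transfers cooling schedules from one to the other. Section 4 treats operators that keep the Gibbs measure.

## 2. The Model

Let $X$ be a finite set with at least two points, and let $U:X\to\mathbb R$ satisfy $\min U=0$. As in [L], the transition matrix $q$ is subject to two conditions:

(I) $q$ is irreducible.

(R) $\alpha(x,y):=\pi(x)q(x,y)$ is symmetric for some probability distribution $\pi$.

Write $x\sim y$ if $x\ne y$ and $q(x,y)>0$, and put

$$D=\max_{x\sim y}\frac1{q(x,y)}\ge1,\qquad h=\min_xq(x,x)\ge0 .$$

For the lazy simple random walk on a $d$-regular graph, $D=2d$ and $h=1/2$.

Fix $\beta\ge0$. Put $w=e^{-\beta U}$ and $Qw(x)=\sum_yq(x,y)w(y)$. The parallel search and the Metropolis chain have the transition probabilities

$$P_\beta(x,y)=\frac{q(x,y)w(y)}{Qw(x)},\qquad M_\beta(x,y)=q(x,y)\min\Big(1,\frac{w(y)^2}{w(x)^2}\Big)\qquad(y\neq x),$$

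with the remaining mass on the diagonal. They are reversible for the unnormalized measures

$$\nu(x)=\pi(x)w(x)Qw(x)\qquad\text{and}\qquad\mu(x)=\pi(x)w(x)^2,$$

respectively (for $\nu$ see also [Z20], Section 2.1). We write $\pi_\beta=\nu/\nu(X)$.

Thus $M_\beta$ runs at inverse temperature $2\beta$, and for $h>0$ this is the matching value. Indeed $\nu\ge h\mu$ everywhere, and $\nu\le\mu$ at every local minimum of $U$. Moreover $Q$ is a contraction of $L^2(\pi)$, so $\nu(A)\le(\mu(A)\mu(X))^{1/2}$. Hence, if $h>0$,

$$h\,\frac{\mu(A)}{\mu(X)}\le\pi_\beta(A)\le\frac1h\Big(\frac{\mu(A)}{\mu(X)}\Big)^{1/2}\qquad(A\subset X).\tag{1}$$

Denote the eigenvalues of $I-P_\beta$ and of $I-M_\beta$ by

$$0=\lambda_0<\lambda_1\le\lambda_2\le\dots\qquad\text{and}\qquad0=\sigma_0<\sigma_1\le\sigma_2\le\dots$$

All of them lie in $[0,2]$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and a subscript $\nu$ refers to $L^2(\nu)$. We put $\operatorname{Var}(f)=\min_c\|f-c\|^2$.

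Give every edge one orientation $x\to y$ such that $U(y)\le U(x)$, breaking ties arbitrarily. The Dirichlet forms of $P_\beta$ and $M_\beta$ are

$$\mathcal E(f)=\sum_{x\to y}\alpha(x,y)w(x)w(y)(f(x)-f(y))^2,\qquad
\mathcal M(f)=\sum_{x\to y}\alpha(x,y)w(x)^2(f(x)-f(y))^2 .$$

Finally let $r_f(x)=\max\{|f(y)-f(x)|:x\to y\}$, with $\max\emptyset=0$. Since $\alpha(x,y)w(x)^2\ge\mu(x)/D$ on edges,

$$\|r_f\|^2\le D\,\mathcal M(f).\tag{2}$$

## 3. On the Speed-up of the Algorithm

Clearly $\mathcal E\ge\mathcal M$. This does not yet compare the eigenvalues, because $\nu/\mu$ can be arbitrarily large on steep slopes. The first lemma shows that the surplus in the Dirichlet form pays for the surplus in the measure, edge by edge.

**Lemma 3.1.** *For $0<s\le1$ and $f:X\to\mathbb R$,*

$$\mathcal E(f)-\Big(s-\frac{s^3}4\Big)\|f\|_\nu^2\ \ge\ \mathcal M(f)-s\|f\|^2 .$$

*Proof.* Put $\delta=s^3/4$ and write

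$$\|f\|_\nu^2=\sum_{x,y}\alpha(x,y)w(x)w(y)f(x)^2,\qquad\|f\|^2=\sum_{x,y}\alpha(x,y)w(x)^2f(x)^2 .$$

The terms with $x=y$ contribute a nonnegative amount to the left side minus the right side. For an edge $x\to y$ put $\rho=w(x)/w(y)\in(0,1]$, $\tau=1-\rho$, $a=f(x)$ and $b=f(y)$. The contribution of this edge is $\alpha(x,y)w(x)w(y)$ times

$$\tau(a-b)^2-s\tau a^2+\frac{s\tau}{\rho}b^2+\delta(a^2+b^2).$$

This quadratic form has positive diagonal coefficients, and its determinant is

$$\frac\tau\rho\Big[\delta(2\rho+s\tau)-s\tau(s-\tau)\Big]+\delta^2 .$$

The bracket is nonnegative if $\tau\ge s$. If $\tau<s$, then

$$2\rho+s\tau=2-(2-s)\tau\ge2-(2-s)s\ge1\qquad\text{and}\qquad s\tau(s-\tau)\le\delta,$$

so it is again nonnegative. Hence the form is positive semidefinite. □

In the other direction, a function with small $\mathcal M(f)$ may have very large $\mathcal E(f)$. We correct this by a step that itself resembles a local search. Let $I_x$ be the smallest interval containing $f(x)$ and all $f(y)$ with $x\to y$. Define $\Phi f(x)$ to be the point of $I_x$ closest to $0$.

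**Lemma 3.2.** *The map $\Phi$ is continuous and odd. For every $f:X\to\mathbb R$,*

$$\|\Phi f-f\|\le\sqrt{D\mathcal M(f)},\qquad\mathcal E(\Phi f)\le(1+\sqrt2)\sqrt{D\mathcal M(f)}\;\|f\| .$$

*Proof.* The first assertion follows from $\Phi f(x)=(\min I_x)^+-(\max I_x)^-$. Put $g=\Phi f$. Since $g(x)\in I_x$, we have $|g-f|\le r_f$, and (2) gives the first inequality.

If $x\to y$, then $f(y)$ belongs to both $I_x$ and $I_y$. So $g(x)$ and $g(y)$ both lie between $0$ and $f(y)$, and $|g(x)-g(y)|\le|f(y)|$. By the Cauchy–Schwarz inequality and $\sum_x\alpha(x,y)=\pi(y)$,

$$\mathcal E(g)\le\sum_{x\to y}\alpha(x,y)\,w(x)|g(x)-g(y)|\;w(y)|f(y)|\le\sqrt{\mathcal M(g)}\,\|f\| .$$

Now $\sqrt{\mathcal M}$ is a seminorm bounded by $\sqrt2\|\cdot\|$. Therefore

$$\sqrt{\mathcal M(g)}\le\sqrt{\mathcal M(f)}+\sqrt2\|g-f\|\le(1+\sqrt2)\sqrt{D\mathcal M(f)}.\qquad\square$$

We can now compare the two spectra.

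**Theorem 3.3.** *Assume (I) and (R). For every $U$, every $\beta\ge0$ and $1\le k<|X|$,*

$$\lambda_k\ge s-\frac{s^3}4,\qquad\text{where }s=\min(\sigma_k,1).\tag{3}$$

*If $h>0$, then also*

$$\lambda_k\le\frac6h\sqrt{D\sigma_k}.\tag{4}$$

*Proof.* We have $\mathcal M(f)\ge s\|f\|^2$ on a subspace of codimension $k$. So (3) follows from Lemma 3.1 and the Courant–Fischer theorem.

For (4) put $\theta=\sqrt{D\sigma_k}$. Since $\lambda_k\le2$, we may assume $\theta<1/3$. As $\Phi$ is not linear, we use the usual topological substitute for a dimension count. Let $V$ be the span of the first $k+1$ eigenfunctions of $I-M_\beta$, and let $\phi_0,\dots,\phi_{k-1}$ be the first $k$ eigenfunctions of $I-P_\beta$. The map

$$f\mapsto(\langle\Phi f,\phi_i\rangle_\nu)_{0\le i<k}$$

from the $k$-sphere $\{f\in V:\|f\|=1\}$ to $\mathbb R^k$ is continuous and odd. By the Borsuk–Ulam theorem it vanishes at some $f$.

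For this $f$ we have $\mathcal M(f)\le\sigma_k$. Lemma 3.2 and $\nu\ge h\mu$ give $\|\Phi f\|_\nu^2\ge h(1-\theta)^2\ge4h/9$. Hence

$$\lambda_k\le\frac{\mathcal E(\Phi f)}{\|\Phi f\|_\nu^2}\le\frac{9(1+\sqrt2)}{4h}\,\theta\le\frac{6\theta}h.\qquad\square$$

The inequalities of the introduction follow, since $(s-s^3/4)^{-1}\le s^{-1}+1/3$ on $(0,1]$. In particular, consider a family of problems in which $D$ and $1/h$ are polynomially bounded. Then one chain has polynomial relaxation time if and only if the other has, however rough $U$ is.

**Remark 3.4.** At $\beta=0$ the chains coincide, so the leading term of (3) is optimal. The bound (4) is sharp up to a universal factor, simultaneously in $D$, $h$ and $\sigma_1$.

To see this, take the complete bipartite graph with classes $A$ and $B$ of size $n\ge2$, and let $0<\varepsilon\le h\le1/2$. Put $q(x,x)=h$ and $q(x,y)=(1-h)/n=1/D$ on edges. Fix $o\in A$, and choose $\beta U$ so that, up to a common factor, $w$ equals $W$ at $o$, $1$ on $A\setminus\{o\}$, and $\varepsilon$ on $B$.

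As $W\to\infty$, the matrix $P_\beta$ tends to a triangular matrix in which $o$ is absorbing and each vertex of $B$ jumps to $o$. Reading off its diagonal gives

$$\lambda_1\to\frac{(1-h)\varepsilon}{h+(1-h)\varepsilon}\ge\frac\varepsilon{3h}.$$

The test function $1_{X\setminus\{o\}}$ gives $\limsup D\sigma_1\le n\varepsilon^2/(n-1)\le2\varepsilon^2$. So for large $W$,

$$\lambda_1\ge\frac1{5h}\sqrt{D\sigma_1}.$$

By (3), every gap estimate for SA yields a cooling schedule for the parallel search. Let $Y_t$ be the process of [L], whose generator at time $t$ is $P_{\beta_t}-I$.

**Corollary 3.5.** *Let $U$ be nonconstant, and let $\ell:[0,\infty)\to(0,1]$ be continuous with $\ell(\beta)\le\sigma_1(\beta)$. Define $\beta_t$ by*

$$t=3\max U\int_0^{\beta_t}\frac{d\beta}{\ell(\beta)},$$

*and let $Y_0$ have law $\pi$. Then $\mathbb P(Y_t\in A)\le(2\pi_{\beta_t}(A))^{1/2}$ for all $t\ge0$ and $A\subset X$.*

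*Proof.* We use the method of [HS88]. The logarithmic $\beta$-derivatives of $\nu(x)$ and $\nu(X)$ lie in $[-2\max U,0]$, so $|\partial_t\log\pi_{\beta_t}(x)|\le\frac23\ell(\beta_t)$. Put $z(t)=\sum_x\mathbb P(Y_t=x)^2/\pi_{\beta_t}(x)$. Then $z\ge1$ and $z(0)=1$. By (3) we have $\lambda_1\ge\frac34\ell$, so the forward equation gives

$$z'\le-2\lambda_1(z-1)+\tfrac23\ell z\le\ell\big(\tfrac32-\tfrac56z\big).$$

Thus $z\le2$ for all $t$, and the Cauchy–Schwarz inequality finishes the proof. □

For $h>0$, inequality (1) converts this into a bound in terms of the Gibbs measure.

## 4. On Operators that Keep the Gibbs Measure

We now ask whether the gain in Remark 3.4 is available without replacing $\mu$ by $\nu$. A $\mu$-reversible Markov chain on the graph has Dirichlet form at most $\|r_f\|^2$, so by (2) its gap is at most $D\sigma_1$. If negative entries are allowed, the entries of a row can be arbitrarily large and cancel, and this argument fails.

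Call a complex matrix $H$ on $X$ *admissible* if

1. $H(x,y)=0$ unless $x=y$ or $x\sim y$;
2. $H$ is self-adjoint on $L^2(\mu)$, $0\le H\le I$, and $H1=0$.

Equivalently, $I-2H$ is a self-adjoint local contraction that fixes the constants. Put $\mathcal H(u)=\langle Hu,u\rangle$, and let $\gamma$ be the second smallest eigenvalue of $H$. Then $\mathcal H(f)\ge\gamma\operatorname{Var}(f)$. In this section $c$ and $C$ denote positive universal constants that may change from line to line.

The next lemma separates the increments of $f$ by size. At each scale we remove a small set of vertices that meets all edges with a large increment. This step is related to the isoperimetric arguments of [EH17] and [CB17].

**Lemma 4.1.** *Let $H$ be admissible. For every $f:X\to[0,1]$ and every integer $J\ge1$,*

$$\mathcal H(f)\le C\big(JD\,\mathcal M(f)+4^{-J}\mu(f>0)\big).$$

*Proof.* Replacing the entries of $H$ by their real parts preserves admissibility and the value $\mathcal H(f)$. So let $H$ be real. Put

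$$u_t=e^{itf},\qquad K=\sup_{t\ne0}\frac{\mathcal H(u_t)}{t^2}.$$

We have $\mathcal H(u_t)=\mathcal H(u_t-1)\le\|u_t-1\|^2$. This shows that $K<\infty$ and

$$\mathcal H(u_t)\le4\mu(f>0).\tag{5}$$

Letting $t\to0$ gives $\mathcal H(f)\le K$, so it is enough to bound $K$.

For a function $g$ on $\mathbb R$ write

$$[g]=\sum_{x,y}\mu(x)H(x,y)\,g(f(y)-f(x)).$$

The matrix $\mu(x)H(x,y)$ is symmetric with zero row sums. Therefore $\mathcal H(u_t)/t^2=[\Psi_t]$, where $\Psi_t(z)=(\cos tz-1)/t^2$. If $g(z)=\int\hat g(\tau)e^{i\tau z}d\tau$ is smooth with compact support, then

$$[g(2^j\cdot)]=\int\hat g(\tau)\,\mathcal H(u_{2^j\tau})\,d\tau.\tag{6}$$

Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$, and put $\eta(z)=\chi(z/2)-\chi(z)$. For $|z|\le1$ we have $1=\chi(2^Jz)+\sum_{j=1}^J\eta(2^jz)$. Since $\Psi_t(z)=4^{-j}\Psi_{t/2^j}(2^jz)$,

$$[\Psi_t]=4^{-J}[g_*(2^J\cdot)]+\sum_{j=1}^J4^{-j}[g_j(2^j\cdot)],\qquad g_*=\chi\Psi_{t/2^J},\quad g_j=\eta\Psi_{t/2^j}.\tag{7}$$

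For all $t\neq0$ we have $\Psi_t(0)=\Psi_t'(0)=0$ and $|\Psi_t''|\le1$. So $g_*$ and the $g_j$ are supported in $[-4,4]$ and have universally bounded $C^2$ norms. By Cauchy–Schwarz and Plancherel, each of them satisfies

$$\int(1+|\tau|)|\hat g(\tau)|\,d\tau\le\Big(2\int(1+|\tau|)^4|\hat g(\tau)|^2d\tau\Big)^{1/2}\le C.\tag{8}$$

By (5), (6) and (8), the first term in (7) is at most $C4^{-J}\mu(f>0)$.

For the other terms let $B_j=\{r_f>2^{-j}\}$ and $b_j=2^{-j}\mu(B_j)^{1/2}$. Summing a geometric series at each vertex and using (2), we get

$$\sum_jb_j^2\le\tfrac43\|r_f\|^2\le\tfrac43D\mathcal M(f).\tag{9}$$

If $x,y\notin B_j$ and $H(x,y)\ne0$, then $|f(x)-f(y)|\le2^{-j}$. Since $g_j$ vanishes on $[-1,1]$, such pairs contribute nothing to $[g_j(2^j\cdot)]$. In other words,

$$\int\hat g_j(\tau)\,\mathcal H(1_{B_j^c}u_{2^j\tau})\,d\tau=0.\tag{10}$$

For $|u|=1$, the Cauchy–Schwarz inequality for the nonnegative form $\mathcal H$ and the bound $\mathcal H(1_Bu)\le\mu(B)$ give

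$$|\mathcal H(u)-\mathcal H(1_{B^c}u)|\le2\sqrt{\mathcal H(u)\mu(B)}+\mu(B).$$

Subtract (10) from (6), and use $\mathcal H(u_{2^j\tau})\le4^j\tau^2K$ and (8). The result is

$$4^{-j}\big|[g_j(2^j\cdot)]\big|\le C\big(\sqrt K\,b_j+b_j^2\big).$$

We insert this in (7), apply (9), and take the supremum over $t$:

$$K\le C\Big(\sqrt{KJD\mathcal M(f)}+D\mathcal M(f)+4^{-J}\mu(f>0)\Big).$$

Since $K$ is finite, solving this inequality for $K$ proves the lemma. □

**Theorem 4.2.** *Assume (I) and (R). For every $U$ and $\beta\ge0$, every admissible $H$ with $\gamma>0$ satisfies*

$$\gamma\le C\,D\,\sigma_1\log\frac2\gamma .$$

*Proof.* Let $\phi$ be a real eigenfunction for $\sigma_1$, and let $m$ be a $\mu$-median of $\phi$. Then

$$\mathcal M((\phi-m)^+)+\mathcal M((\phi-m)^-)\le\mathcal M(\phi)\le\sigma_1\|\phi-m\|^2 .$$

So one of the functions $(\phi-m)^\pm$, call it $f$, is nonzero and satisfies $\mathcal M(f)\le\sigma_1\|f\|^2$. It also satisfies $\mu(f>0)\le\mu(X)/2$.

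We use Maz'ya's dyadic truncation (see [BCLS95]). For $k\in\mathbb Z$ put $f_k=\min(1,(2^{-k}f-1)^+)$, and let $S=\sum_k4^k\mu(f>2^k)$. Then $\|f\|^2/4\le S<\infty$. We have $f=\sum_k2^kf_k$, and along any edge the increments of all $f_k$ have the same sign. Therefore

$$\sum_k4^k\mathcal M(f_k)\le\mathcal M(f)\le4\sigma_1S .$$

The support of $f_k$ carries at most half of the mass, so

$$\operatorname{Var}(f_k)\ge\tfrac12\|f_k\|^2\ge\tfrac12\mu(f>2^{k+1}).$$

Applying Lemma 4.1 to each $f_k$, we obtain

$$\frac{\gamma S}8\le\sum_k4^k\mathcal H(f_k)\le C\big(JD\sigma_1+4^{-J}\big)S .$$

Take the least $J\ge1$ with $C4^{-J}\le\gamma/16$. It is at most a universal multiple of $\log(2/\gamma)$, and the theorem follows. □

In Remark 3.4 with $n=2$, $h=1/2$ and $W$ large, the parallel search has a gap of order $\varepsilon$, while every admissible operator has gap $O(\varepsilon^2\log(1/\varepsilon))$.

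For Markov chains the logarithm in Theorem 4.2 is absent. Our next result shows that negative entries produce it.

**Theorem 4.3.** *For every $D\ge4$ there is a sequence of graphs of maximal degree at most three, with $q=1/D$ on all edges, together with energies $U$ and real admissible matrices $H$ at $\beta=1$, such that $0<\gamma\to0$ and*

$$\gamma\ge c\,D\,\sigma_1\log\frac2\gamma .$$

*Proof.* For $j\ge12$ put

$$R_j=\frac{2^j}{j^2},\qquad\kappa_j=\frac{3j}{2^j},\qquad m_j=\frac{144}{2^j}.$$

Then $R_j\ge1$, $R_{j+1}\ge\frac32R_j$, and $\kappa_j,m_j\le\frac12$.

We construct graphs $N_j$ with two terminals, with masses on the vertices and with real conductances on the edges. Let $N_{12}$ be one edge of conductance $1$ between two terminals of mass $1$. To obtain $N_{j+1}$, proceed as follows.

- Join two copies of $N_j$ in series by identifying a terminal of each. Call this vertex $o$, give it mass $1$, and call the two remaining terminals $a$ and $b$.
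- Attach new terminals $a'$ and $b'$ of mass $1$ to $a$ and $b$ by edges of conductance $1$.
- Add a vertex $z$ of mass $m_j$, joined to $a,o,b$ with conductances $\kappa_j,\ m_j-2\kappa_j,\ \kappa_j$. We write $o_z=o$.

The vertices of mass $1$ form a path, the *spine*, with $n_j=3\cdot2^{j-12}-2$ edges. The quadruples $\{z,a,o,b\}$ created in the construction are pairwise disjoint, so all degrees are at most three.

Denote the masses by $\mu$. Let $\mathcal F_j(f)$ be the sum over the edges of $N_j$ of the conductance times the squared increment of $f$. We claim that for all real $f$:

(a) $(f(e)-f(e'))^2\le R_j\mathcal F_j(f)$ for the terminals $e,e'$. In particular $\mathcal F_j\ge0$.

(b) $|f(x)-f(e)|\le40\sqrt{R_j\mathcal F_j(f)}$ for every spine vertex $x$ and either terminal $e$.

(c) $\sum_z\mu(z)(f(z)-f(o_z))^2\le2R_j\mathcal F_j(f)$, where $z$ runs over the vertices off the spine.

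These are clear for $j=12$. Assume them for $j$, and in $N_{j+1}$ put $A=f(a)-f(o)$, $B=f(b)-f(o)$ and $t=f(z)-f(o)$. Then $\mathcal F_{j+1}=\Sigma+\Delta+\Gamma$, where $\Sigma$ comes from the two copies of $N_j$, $\Delta$ comes from the two new spine edges, and

$$\Gamma=m_jt^2-2\kappa_jt(A+B)+\kappa_j(A^2+B^2).$$

Since $2\kappa_j^2/m_j=1/(8R_j)$,

$$|2\kappa_jt(A+B)|\le\frac{m_j}2t^2+\frac{(A+B)^2}{8R_j}.\tag{11}$$

By (a), $\Sigma\ge((A+B)^2+(A-B)^2)/(2R_j)$. Together with (11) this gives both

$$\mathcal F_{j+1}\ge\tfrac34\Sigma+\Delta+\tfrac12m_jt^2\tag{12}$$

and

$$\mathcal F_{j+1}\ge\Delta+\tfrac12(R_j^{-1}+\kappa_j)(A-B)^2 .\tag{13}$$

By (13) and Cauchy–Schwarz,

$$(f(a')-f(b'))^2\le\Big(2+\frac{2^{j+1}}{j^2+3j}\Big)\mathcal F_{j+1}\le R_{j+1}\mathcal F_{j+1}.$$

The last step amounts to $2^j(j-1)\ge j(j+3)(j+1)^2$. This holds for $j=12$, and it persists because the right side grows by a factor less than $2$ at each step. So (a) holds for $j+1$.

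For a spine vertex $x$ in the copy containing $a$, the hypothesis (b) and (12) give

$$|f(x)-f(a')|\le40\sqrt{R_j\Sigma}+\sqrt\Delta\le\big(40\sqrt{8/9}+1\big)\sqrt{R_{j+1}\mathcal F_{j+1}} .$$

Using (a), symmetry and $40\sqrt{8/9}+2<40$, we get (b). Finally (12) gives $2R_j\Sigma+m_jt^2\le2R_{j+1}\mathcal F_{j+1}$, which proves (c).

Now let $X$ be the vertex set of $N_J$. Put $q=1/D$ on the edges, with the remaining mass on the diagonal, and take $\beta=1$ and $U=-\frac12\log\mu$. Then $\pi$ is uniform, and $\mu$ is the measure of Section 2 up to a constant factor, which we omit.

The total mass is at most $C2^J$. So (b) and (c) imply

$$\operatorname{Var}(f)\le\|f-f(e)\|^2\le C2^JR_J\mathcal F_J(f).$$

On the other hand, the spine edges contribute at most $4\|f\|^2$ to $\mathcal F_J(f)$. By (11), each quadruple contributes

$$\Gamma\le\tfrac32m_jt^2+A^2+B^2\le7\big(m_jf(z)^2+f(a)^2+f(o)^2+f(b)^2\big).$$

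The quadruples are disjoint, so $\mathcal F_J(f)\le11\|f\|^2$. Hence the self-adjoint operator $H$ with form $\mathcal F_J/11$ is admissible, and

$$\gamma\ge cJ^24^{-J}.\tag{14}$$

To bound $\sigma_1$, let $f$ be the position along the spine, extended by $f(z)=f(o_z)$. There are $2^{J-j-1}$ vertices of mass $m_j$, so

$$D\mathcal M(f)=n_J+\sum_{j=12}^{J-1}2^{J-j}m_jn_j^2\le CJ2^J,\qquad\operatorname{Var}(f)\ge c\,8^J .$$

Thus $D\sigma_1\le CJ4^{-J}$. By (14) we have $\gamma\ge cJD\sigma_1$ and $\log(2/\gamma)\le CJ$, which is the asserted inequality. As $J\to\infty$, Theorem 4.2 shows that $\gamma\to0$. □

We close with the consequence mentioned in the introduction.

**Corollary 4.4.** *Let $\mathbf H$ be a Hermitian matrix with eigenvalues $E_0<E_1\le\dots\le E_{\max}$, and put $\delta=(E_1-E_0)/(E_{\max}-E_0)$. Let $\psi$ be an eigenvector for $E_0$ whose support $X$ has at least two points. Let $q$ be a symmetric transition matrix with $q(x,y)\ge1/D$ whenever $x\ne y$ and $\mathbf H(x,y)\ne0$. Then the Metropolis chain on $X$ with proposal $q$ and target $|\psi|^2$ has spectral gap at least*

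$$\frac{c\,\delta}{D\log(2/\delta)} .$$

*Proof.* For $x,y\in X$ put

$$H(x,y)=\frac{(\mathbf H-E_0I)(x,y)}{E_{\max}-E_0}\,\frac{\psi(y)}{\psi(x)} .$$

The map $f\mapsto f\psi$ is an isometry from $L^2(|\psi|^2)$ into $\ell^2$. Hence $H$ is admissible for $\mu=|\psi|^2$ and the graph of its nonzero entries, and $\gamma\ge\delta$. In particular this graph is connected. Replacing all proposals outside this graph by holding can only decrease the Metropolis gap. Theorem 4.2 now applies, and $\gamma/\log(2/\gamma)$ is increasing in $\gamma$. □

For a $k$-local Hamiltonian on $n$ qubits one may take $D=\sum_{i=1}^k\binom ni$. The matrices $\mu(x)^{1/2}H(x,y)\mu(y)^{-1/2}$ from Theorem 4.3 show that the order $\delta/\log(2/\delta)$ is optimal among real symmetric matrices with at most three off-diagonal entries in each row.
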